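\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\Op}{\mathcal{O}_p(n^{-1/2})}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bvarphi}{\boldsymbol{\varphi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}

\begin{document}
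\mainmatter

\title{An Elementary Convergence Proof for Whitening-Free Least-Squares
Non-Gaussian Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Elementary Convergence Proof for WF-LSNGCA}
\institute{}
\maketitle

\begin{abstract}
\emph{Whitening-free least-squares non-Gaussian component analysis}
(WF-LSNGCA) finds a non-Gaussian subspace from a vector field that is
fitted in two least-squares stages. Shiino, Sasaki, Niu, and Sugiyama
showed that the fitted field converges to its population version at the
rate $n^{-1/2}$. Their proof relies on the theory of \emph{perturbed
optimization} and on an earlier convergence result for the first stage.
In this paper, we give a half-page proof that needs neither. The two
stages together form \emph{one linear system} whose coefficients are
plain sample averages, so Chebyshev's inequality and one subtraction give
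the rate, uniformly over the input space.
\end{abstract}

\section{Introduction}

\emph{Non-Gaussian component analysis} (NGCA) \cite{blanchard} reduces the
dimension of data by discarding directions that carry only Gaussian noise.
\emph{Least-squares NGCA} (LSNGCA) \cite{sasaki16} does so by applying the
\emph{least-squares log-density gradient} (LSLDG) estimator
\cite{cox,sasaki14} to whitened data. Shiino et al.~\cite{shiino} removed
the whitening by feeding the output of LSLDG into a second least-squares
fit. Their main theorem says that the estimation error of this method,
WF-LSNGCA, is $\Op$ for $n$ samples.

The only earlier proof of this theorem known to us is the one in
\cite{shiino}. It establishes a growth lemma and a Lipschitz lemma for the
second-stage objective, and then applies a stability theorem for
optimization problems \cite[Proposition~6.1]{bonnans}. The convergence of
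the first stage is imported from \cite{sasaki16}, where the same theory is
used once more. Finally, the first-stage error has to be carried through a
derivative and through an average whose terms are dependent, because both
stages use the same samples.

In this paper, we show that all of this can be avoided
(Table~\ref{tab:proofs}). The first-stage parameter enters the
second-stage equation \emph{linearly}. If it is regarded as an unknown and
not as an input, then a single block-triangular linear system remains, in
which every average has i.i.d.\ bounded terms. No separate analysis of the
first stage is then required.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:proofs}
\small
\begin{tabular}{|l||c|c|}
\hline
 & Shiino et al.~\cite{shiino} & This paper\\
\hline\hline
Growth and Lipschitz lemmas & Used & \textbf{Not used}\\
\hline
Stability theorem of \cite{bonnans} & Used & \textbf{Not used}\\
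\hline
Convergence of LSLDG & Imported from \cite{sasaki16} & \textbf{By-product}\\
\hline
Average of dependent terms & Must be bounded & \textbf{Does not arise}\\
\hline
Probabilistic tool & Central limit theorem & \textbf{Chebyshev}\\
\hline
\end{tabular}
\end{table}

The devices that we use are classical. Stacking the equations of a
sequential estimator is the idea of Newey \cite{newey}; see also
\cite[Section~6]{neweymcfadden}. The closest argument is that of Forbes
and Lauritzen \cite{forbes}, who read off the asymptotics of one-stage,
unregularized score matching from its linear estimating equation. Mardia
et al.~\cite{mardia} treat such an equation by the delta method. Our final
inequality is the textbook sensitivity bound for a linear system
\cite[Chapter~7]{higham}, which we derive in one line. What we add is the
reduction of WF-LSNGCA to this setting. The proof of the main theorem
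invokes no result from any of these works.

\section{Non-Gaussian Component Analysis}

This section fixes the notation and recalls the estimator of \cite{shiino}.

\subsection{Problem Formulation}

Let $\bx_1,\ldots,\bx_n\in\mathbb{R}^d$ be i.i.d.\ with density $p$. We
write $\E$ for the expectation under $p$ and
$\En[F]:=\frac1n\sum_{i=1}^nF(\bx_i)$ for the sample average. The symbol
$\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a
matrix, and $\partial_j$ is the derivative in the coordinate $x^{(j)}$.

In NGCA, each sample is a linear image of an $m$-dimensional non-Gaussian
signal plus independent Gaussian noise. Then $p(\bx)$ is a centered
Gaussian density multiplied by a function of $\bB^\top\bx$, for some
$\bB\in\mathbb{R}^{d\times m}$ \cite{blanchard}, and the task is to find
$E=\mathrm{Range}(\bB)$. This structure motivates the method, but our
proof is valid for every $p$.

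\subsection{Whitening-Free LSNGCA (WF-LSNGCA)}

The field $\bv(\bx)=\nabla\ln p(\bx)-\nabla^2\ln p(\bx)\bx$ takes its
values in $E$ \cite{shiino}. WF-LSNGCA estimates its $j$-th element using
two vectors of basis functions, $\bpsi_j(\bx)\in\mathbb{R}^b$ and
$\bvarphi_j(\bx)\in\mathbb{R}^t$. As in the analysis of \cite{shiino}, the
basis functions are fixed, and each has the form
\[
\partial_j\exp\left(-\frac{\|\bx-\boldsymbol{c}\|^2}{2\sigma^2}\right)
\]
for some center $\boldsymbol{c}$ and bandwidth $\sigma>0$. The
regularization parameters $\lambda_j,\gamma_j>0$ below may depend on $n$.

\paragraph{First stage (LSLDG):}
The estimate of $\partial_j\ln p$ is
$\widehat g^{(j)}=\widehat{\btheta}_j^\top\bpsi_j$, where
\begin{equation}
\label{eq:first}
(\widehat{\bG}_j+\lambda_j\bI_b)\widehat{\btheta}_j+\widehat{\bh}_j=\bzero,
\qquad
\widehat{\bG}_j=\En[\bpsi_j\bpsi_j^\top],\quad
\widehat{\bh}_j=\En[\partial_j\bpsi_j].
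\end{equation}

\paragraph{Second stage:}
The estimate of $v^{(j)}$ is
$\widehat v^{(j)}=\widehat{\balpha}_j^\top\bvarphi_j$, where
\begin{equation}
\label{eq:second}
\begin{gathered}
(\widehat{\bS}_j+\gamma_j\bI_t)\widehat{\balpha}_j+\widehat{\bt}_j=\bzero,\\
\widehat{\bS}_j=\En[\bvarphi_j\bvarphi_j^\top],\qquad
\widehat{\bt}_j=\En\big[\partial_j\bvarphi_j
 +\bvarphi_j(\nabla\widehat g^{(j)})^\top\bx\big].
\end{gathered}
\end{equation}
Eqs.\eqref{eq:first} and \eqref{eq:second} are the normal equations of the
two regularized least-squares problems. The output $\widehat E$ is spanned
by $m$ leading eigenvectors of
$\widehat{\bGamma}=\En[\widehat{\bv}\widehat{\bv}^\top]$.

\paragraph{Population version:}
In Eqs.\eqref{eq:first} and \eqref{eq:second}, replace $\En$ by $\E$, the
parameters $\lambda_j,\gamma_j$ by constants $\lambda_j^*,\gamma_j^*\ge0$,
and the remaining hats by stars. This defines $\bG_j^*$, $\bh_j^*$,
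$\btheta_j^*$, and $g^{*(j)}=\btheta_j^{*\top}\bpsi_j$, and then
$\bS_j^*$, $\bt_j^*$, and $\balpha_j^*$. The matrices
$\bG_j^*+\lambda_j^*\bI_b$ and $\bS_j^*+\gamma_j^*\bI_t$ are assumed to be
positive definite, so that $\btheta_j^*$ and $\balpha_j^*$ are uniquely
defined. The target of estimation is the field $\bw^*$ with elements
$w^{*(j)}=\balpha_j^{*\top}\bvarphi_j$.

\section{Convergence of WF-LSNGCA}

We first state the rate and its consequence for the subspace, and then
give the proof.

\subsection{Theoretical Analysis}

The next theorem, proved in Section~\ref{sec:proof}, contains Theorem~1 of
\cite{shiino}.

\begin{theorem}
\label{thm:main}
Suppose that $\lambda_j-\lambda_j^*=\Op$ and $\gamma_j-\gamma_j^*=\Op$ for
every $j$. Then
\[
\sup_{\bx\in\mathbb{R}^d}\|\widehat{\bv}(\bx)-\bw^*(\bx)\|=\Op .
\]
\end{theorem}

The conditions on the second stage are explicit in \cite{shiino}. Those on
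the first stage enter there through the result quoted from
\cite{sasaki16}, whose Theorem~1 assumes
$\lambda_j-\lambda_j^*=\mathcal{O}(n^{-1/2})$ and $\lambda_j^*>0$.
Appendix~\ref{app:lambda} shows that the statement becomes false if the
rate condition on $\lambda_j$ is omitted. Thus we assume no more than the
original proof does, and the case $\gamma_j^*=0$ is covered. In addition,
the bound is uniform in $\bx$, the limit $\lambda_j^*$ may vanish, and the
regularization parameters may depend on the data.

As in \cite{shiino}, the rate passes to the subspace. Let $E^*$ be spanned
by $m<d$ leading eigenvectors of $\bGamma^*=\E[\bw^*\bw^{*\top}]$. Let
$\mathcal{D}(\widehat E,E^*)$ be the least Frobenius distance between
$d\times m$ matrices whose columns are orthonormal bases of $\widehat E$
and $E^*$. We state an eigengap condition explicitly, since $E^*$ is not
unique without it.

\begin{corollary}
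Under the assumptions of Theorem~\ref{thm:main}, if the $m$-th and
$(m+1)$-th largest eigenvalues of $\bGamma^*$ differ by $\kappa>0$, then
$\mathcal{D}(\widehat E,E^*)=\Op$.
\end{corollary}

\begin{proof}
Let $\Delta=\sup_{\bx}\|\widehat{\bv}(\bx)-\bw^*(\bx)\|$ and
$W=\sup_{\bx}\|\bw^*(\bx)\|<\infty$. By Theorem~\ref{thm:main} and
Chebyshev's inequality,
\[
\|\widehat{\bGamma}-\bGamma^*\|_{\mathrm{Fro}}
\le\Delta(2W+\Delta)
 +\|\En[\bw^*\bw^{*\top}]-\bGamma^*\|_{\mathrm{Fro}}=\Op .
\]
It remains to apply the Davis--Kahan theorem in the form of
\cite[Theorem~2]{yu}: for any symmetric $\widehat{\bGamma}$ and
$\bGamma^*$, where $\bGamma^*$ has the gap $\kappa$, the leading
$m$-dimensional eigenspaces satisfy
$\mathcal{D}(\widehat E,E^*)\le
2^{3/2}\|\widehat{\bGamma}-\bGamma^*\|_{\mathrm{Fro}}/\kappa$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Since $d$ is fixed, it is enough to treat one coordinate $j$. We drop the
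subscript $j$ except in $\partial_j$.

\paragraph{Step 1 (one linear system).}
Put $D\bpsi:=\sum_{l=1}^dx^{(l)}\partial_l\bpsi$, so that
$(\nabla(\btheta^\top\bpsi))^\top\bx=(D\bpsi)^\top\btheta$ for every
$\btheta$. Define the following functions of $\bx$, which do not depend on
the data:
\[
\bK:=\begin{pmatrix}
\bpsi\bpsi^\top & \bzero\\
\bvarphi(D\bpsi)^\top & \ \bvarphi\bvarphi^\top
\end{pmatrix},
\qquad
\br:=\begin{pmatrix}\partial_j\bpsi\\ \partial_j\bvarphi\end{pmatrix}.
\]
Let $\widehat{\bM}:=\En[\bK]+\mathrm{diag}(\lambda\bI_b,\gamma\bI_t)$ and
$\bM^*:=\E[\bK]+\mathrm{diag}(\lambda^*\bI_b,\gamma^*\bI_t)$. The stacked
column vectors $\widehat{\bz}:=(\widehat{\btheta};\widehat{\balpha})$ and
$\bz^*:=(\btheta^*;\balpha^*)$ satisfy
\begin{equation}
\label{eq:system}
\widehat{\bM}\widehat{\bz}+\En[\br]=\bzero,
\qquad
\bM^*\bz^*+\E[\br]=\bzero,
\end{equation}
because the block rows are exactly Eqs.\eqref{eq:first} and
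\eqref{eq:second} and their population versions.

\paragraph{Step 2 (Chebyshev).}
Each entry of $\bK$ and $\br$ is a polynomial times one or two Gaussian
kernels, and so is bounded. Its sample average therefore has variance
$\mathcal{O}(1/n)$. Chebyshev's inequality and the assumptions on
$\lambda$ and $\gamma$ give
\[
\delta:=\|\widehat{\bM}-\bM^*\|+\|\En[\br]-\E[\br]\|=\Op .
\]

\paragraph{Step 3 (subtraction).}
The difference of the two equations in \eqref{eq:system} is
\begin{equation}
\label{eq:difference}
\widehat{\bM}(\widehat{\bz}-\bz^*)
=-(\widehat{\bM}-\bM^*)\bz^*-(\En[\br]-\E[\br]).
\end{equation}
The matrix $\bM^*$ is block triangular with positive definite diagonal
blocks, hence invertible. So there is a constant $\epsilon>0$ with
$\|\bM^*\bu\|\ge\epsilon\|\bu\|$ for all $\bu$, and the triangle
inequality yields
\[
(\epsilon-\delta)\|\widehat{\bz}-\bz^*\|
\le\|\widehat{\bM}(\widehat{\bz}-\bz^*)\|
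\le(1+\|\bz^*\|)\,\delta .
\]
With probability tending to one, $\delta\le\epsilon/2$. Therefore
$\|\widehat{\bz}-\bz^*\|=\Op$, and since $\bvarphi$ is bounded,
\[
\sup_{\bx}|\widehat v^{(j)}(\bx)-w^{*(j)}(\bx)|
\le\|\widehat{\balpha}-\balpha^*\|\,\sup_{\bx}\|\bvarphi(\bx)\|=\Op .
\]
This proves the theorem. \qed

\begin{remark}
The Gaussian form of the basis was used only for boundedness. For any
fixed differentiable basis such that the entries of $\bK$ and $\br$ have
finite variances, the same proof gives the rate at each $\bx$. The upper
block of $\widehat{\bz}-\bz^*$ also shows that
$\|\widehat{\btheta}-\btheta^*\|=\Op$, which is the convergence of LSLDG
obtained in \cite{sasaki16}.
\end{remark}

\section{Conclusions}

We proved the parametric convergence rate of WF-LSNGCA by writing its two
stages as one linear system. The argument uses only Chebyshev's inequality
and elementary linear algebra, and it yields the convergence of both
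stages at once. Like the original theorem, it concerns the estimation
error $\widehat{\bv}-\bw^*$ and not the approximation error $\bw^*-\bv$.

\appendix

\section{Details of the Condition on $\lambda_j$}
\label{app:lambda}

The following example, which plays no role in the proof, shows that the
rate condition on $\lambda_j$ cannot be omitted. Take $d=m=b=t=1$ and
$\psi(x)=\varphi(x)=-xe^{-x^2/2}$. Let $p$ be the equal mixture of the
centered Gaussians with variances $1/4$ and $1/2$. This is an NGCA model
with noise variance $1/8$. Under a centered Gaussian with variance $u$,
\begin{align*}
\psi'(x)&=(x^2-1)e^{-x^2/2}
 &&\text{has mean } -(1+u)^{-3/2},\\
x\varphi(x)\psi'(x)&=(x^2-x^4)e^{-x^2}
 &&\text{has mean } u(1-u)(1+2u)^{-5/2}.
\end{align*}
Hence $h^*<0$ and $C:=\E[x\varphi\psi']>0$ under $p$.

Choose $\gamma=\gamma^*=\lambda^*=1$ and $\lambda=1+n^{-1/4}$, and put
$a:=1+\E[\psi^2]$. Then $\theta^*=-h^*/a>0$. Sample averages still deviate
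from their means by $\Op$, so Eq.\eqref{eq:difference} gives, in
probability,
\[
\widehat{\bM}\to\begin{pmatrix}a&\ 0\\ C&\ a\end{pmatrix},
\qquad
n^{1/4}\,\widehat{\bM}(\widehat{\bz}-\bz^*)
\to-\begin{pmatrix}\theta^*\\0\end{pmatrix}.
\]
It follows that $n^{1/4}(\widehat\alpha-\alpha^*)\to C\theta^*/a^2>0$ in
probability. At every $x\ne0$, the error $\widehat v(x)-w^*(x)$ is
therefore of exact order $n^{-1/4}$.

\end{document}
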